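\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}

\begin{document}
\title{Finite-Time Stability of Interrupted Linear Plants: Optimal Activation-Time Exponents for One and for Multiple Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multiple Lyapunov function conditions for finite-time stability of hybrid systems ask that one finite-time mode be active for an accumulated time $\gamma(\|x_0\|)$. We determine how fast $\gamma$ can vanish at the origin, over all choices of that mode. The plant is linear and controllable, with controllability index $\nu\ge2$, and is interrupted at most $N\ge1$ times by jumps or by other modes. The interruptions have bounded gain and satisfy a transversality condition, which for single-input plants is met by a generic jump map and by actuator dropouts. For one stabilizing mode, the best exponent $b$ in $\gamma(r)=O(r^b)$ is exactly $N^N/((\nu-1)(N+1)^{N+1})$. The lower bound on $\gamma$ requires no continuity, homogeneity or Lyapunov function. For stabilizing controllers with unlimited memory the supremum is $1/((\nu-1)(N+1))$, so memory gains a factor smaller than $e$. If the interruptions include all rotations, then $K$ modes scheduled by the interruption count reach, as $N\to\infty$, exactly the fraction $c_K$ of this supremum, where $c_0=0$ and $c_K=\exp(c_{K-1}-1)$.
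\end{abstract}

\section{Introduction}
In a hybrid system, a mode that drives the state to the origin may be interrupted before it gets there. The state may jump, an actuator may drop out, or an unstable mode may take over. Finite-time stability (FTS)\footnote{We write FTS for both ``finite-time stability'' and ``finite-time stable''.} \cite{BB} then depends on how much of the progress made by the convergent mode survives the interruptions.

Lyapunov conditions for FTS of hybrid systems are given in \cite{LS}. Garg and Panagou \cite{GP,GP2} let multiple Lyapunov functions increase along flows and at jumps. In exchange, they require one FTS mode to be active for an accumulated time $\gamma(\|x_0\|)$, where $\gamma(r)\to0$ as $r\to0$. They also observe that their dwell-time assumption can be replaced by an average dwell time (ADT) \cite{HM}. Settling times are estimated under impulses in \cite{LHC}, and FTS under denial of service is studied in \cite{DM}. More recently, the authors of \cite{LPE} design finite-time feedback for switched linear plants, using multiple Lyapunov functions that share one dilation. These works give sufficient conditions and upper estimates. They leave open whether a different mode, or several modes, could do with much less activation time.

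Lower bounds are known for transfers that are not interrupted. The input needed for a fast transfer grows at a rate set by the controllability index \cite{Sei}, and fast convergence forces the state to peak \cite{Izm,SK}. Limits on prescribed-time regulation under gain constraints are derived in \cite{ACVC}. To the best of our knowledge, the optimal activation time under repeated interruptions has not been determined, even for the double integrator.

In this paper, we find its exact exponent at the origin. We consider linear plants with controllability index $\nu\ge2$ and at most $N\ge1$ interruptions, which have bounded gain and are transversal in the sense of Assumption~\ref{as:G}. Over stabilizing controllers, the supremum of the exponents $b$ with $\gamma(r)=O(r^b)$ is $p/(\nu-1)$, where
\[
p=\begin{cases}
N^N/(N+1)^{N+1} & \text{for one mode},\\
(c_K+o(1))/N & \text{for $K$ modes, as $N\to\infty$},\\
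1/(N+1) & \text{for unlimited memory}.
\end{cases}
\]
Here $c_1=1/e$, $c_2\approx0.531$ and $c_3\approx0.626$. The middle line assumes that the modes are scheduled by the interruption count and that all rotations are possible interruptions.

The first line is our main result. It follows from a stronger fact: the exponents of an arbitrary stabilizing mode are dominated, for all $N$ at once, by one geometric sequence, and homogeneous feedbacks realize the geometric sequences. Thus the estimate of \cite{GP}, applied to the right mode, has an exponent that no other single mode can improve. Several FTS modes do improve it, but by less than a factor $e$. We also show that a single mode with a power-law settling time has a stability radius that is doubly exponentially small in $N$, and we extend the first line to nonlinear drifts when $2^N\ge\nu-1$.

Three ingredients are borrowed. Lemma~\ref{lem:peak}(a) is an elementary form of the peaking estimates cited above. The feedback in Lemma~\ref{lem:hom} is the implicit Lyapunov function design of \cite{Kor,PEP}. The number $N^N/(N+1)^{N+1}$ is the oscillation threshold of delay difference equations \cite{EZ}, and we adapt the ratio argument from that theory.

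Section~\ref{sec:main} contains the model and the results, Section~\ref{sec:ex} works out an example, and Section~\ref{sec:con} concludes. The lemmas are proved in the appendices.

\section{Activation Time of FTS Modes}\label{sec:main}
\subsection{Notations}
The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm, and $\mathbb Z_+=\{0,1,\dots\}$. For a pair $(A,B)$, let $\mathcal R_0=\{0\}$ and $\mathcal R_j=\operatorname{im}[B,AB,\dots,A^{j-1}B]$. Let $\Pi_j$ be the orthogonal projection onto $\mathcal R_j^\perp$. The controllability index is $\nu=\min\{j:\mathcal R_j=\mathbb R^n\}$. We write
\[
d=\nu-1,\qquad \Pi=\Pi_d,
\]
and we set $0^0=1$. The letter $C$ denotes positive constants whose value may change between occurrences.

\subsection{Overview of FTS}
An equilibrium is FTS if it is Lyapunov stable and nearby solutions reach it in finite time. The standard test \cite{BB} is a positive definite function $V$ with
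\begin{equation}\label{eq:BB}
\dot V\le-cV^\beta,\qquad c>0,\quad 0<\beta<1,
\end{equation}
which bounds the settling time by $V(x_0)^{1-\beta}/(c(1-\beta))$.

In \cite[Theorem 2]{GP}, only one mode has to satisfy \eqref{eq:BB}. Bounds on the cumulative increments of the Lyapunov functions give a function $\alpha$ with $V\le\alpha(\|x_0\|)$ at each activation. Condition (vi) of that theorem then asks for an activation time $\gamma(\|x_0\|)$, and the function $\gamma$ obtained there is of the order of $\alpha^{1-\beta}$. Our proofs do not use that theorem. We bound $\gamma$ from below for every mode, whether or not it satisfies \eqref{eq:BB}.

\subsection{Main result}
Consider the hybrid system
\begin{subequations}
\begin{align}
\dot x&=Ax+Bu &&\text{between interruptions},\label{eq:plant}\\
x^+&=g(x),\quad g\in\mathcal G, &&\text{at an interruption},
\end{align}
\end{subequations}
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Time is read on the activation clock, which runs only while the controller acts. A map $g\in\mathcal G$ may therefore be a jump, or the net effect of a period spent in other modes. All results are local, so only the behavior of $g$ near the origin matters.

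\begin{Assumption}\label{as:AB}
The pair $(A,B)$ is controllable and $\nu\ge2$.
\end{Assumption}

\begin{Assumption}\label{as:G}
Each $g\in\mathcal G$ is differentiable at the origin, and:
\begin{itemize}
\item[(a)] there are $L\ge1$ and $\bar r>0$ such that $\|g(x)\|\le L\|x\|$ for all $g\in\mathcal G$ and $\|x\|\le\bar r$;
\item[(b)] for every nonzero $v\in\operatorname{im}B$, some $g\in\mathcal G$ satisfies $Dg(0)v\notin\mathcal R_d$.
\end{itemize}
\end{Assumption}

Part (b) says that an interruption can move an actuated direction into the directions that are hardest to control. For a single-input plant it holds with one jump map whose Jacobian lies outside a hyperplane, and this map may be an arbitrarily strong contraction. For such a plant it also holds for actuator dropouts, $\mathcal G=\{e^{\delta A}:0<\delta\le\bar\delta\}$, because $\Pi e^{\delta A}B=\delta^d\,\Pi A^dB/d!+O(\delta^{d+1})$ and $\Pi A^dB\ne0$. For any plant it holds if $\mathcal G$ contains all rotations.

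A run of the system consists of stages. Stage $k$ starts at a state $x_k$ and ends, after a time $\tau_k\ge0$, with an interruption $g_k$ that produces $x_{k+1}$. A \emph{history} of length $k$ is a list $h=(x_0;\tau_0,g_0;\dots;\tau_{k-1},g_{k-1})$.

\begin{Definition}[Controllers and modes]
A \emph{controller} assigns to each history $h$ a locally integrable input $u_h:[0,\infty)\to\mathbb R^m$, which is applied until the next interruption and vanishes once the state is at the origin. A \emph{mode} assigns such an input to each starting state. A \emph{$K$-mode controller} consists of $K$ modes and a schedule $\sigma:\mathbb Z_+\to\{1,\dots,K\}$. In stage $k$ it applies the input that mode $\sigma(k)$ assigns to $x_k$. For $K=1$ we speak of a \emph{single mode}.
\end{Definition}

A static feedback is a single mode, even if it is discontinuous or switches on the state; if its solutions are not unique, select one from each starting state. A dynamic or time-varying law that is reinitialized after each interruption is also a single mode. A general controller may remember the entire past.

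Let $\xi_h$ be the solution of \eqref{eq:plant} from $x_k$ under $u_h$. Let $T(h)\in[0,\infty]$ be the first time at which it vanishes, and let $P(h)=\sup_t\|\xi_h(t)\|$ be its peak. Interruptions after the arrival at the origin have no effect and are ignored. The worst-case activation time and overshoot are
\begin{align*}
\gamma_N(r)&=\sup\{\tau_0+\dots+\tau_{k-1}+T(h)\},\\
M_N(r)&=\sup P(h),
\end{align*}
where both suprema run over histories of length $k\le N$ with $\|x_0\|\le r$.

\begin{Definition}[Exponents]
A controller is \emph{$N$-FTS} if $\gamma_N(r)\to0$ and $M_N(r)\to0$ as $r\to0$. Its activation and overshoot exponents are then
\[
b_N=\liminf_{r\to0}\frac{\ln\gamma_N(r)}{\ln r},\qquad
q_N=\liminf_{r\to0}\frac{\ln M_N(r)}{\ln r}.
\]
\end{Definition}

The condition on $M_N$ is Lyapunov stability, and the condition on $\gamma_N$ is the one imposed on $\gamma$ in \cite{GP}. The number $b_N$ is the supremum of all $b$ with $\gamma_N(r)=O(r^b)$. Larger exponents are better.

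\begin{Lemma}\label{lem:peak}
Let Assumptions \ref{as:AB} and \ref{as:G} hold.
\begin{itemize}
\item[(a)] If $\xi$ solves \eqref{eq:plant} on $[0,T]$, with $\xi(T)=0$ and $P=\max_t\|\xi(t)\|$, then $\|\Pi_j\xi(t)\|\le(\|A\|T)^jP$ for all $t\in[0,T]$ and $0\le j\le d$.
\item[(b)] There are $\eta,\varepsilon_0\in(0,1]$ and $r_0\in(0,\bar r]$ with the following property. If $\|x\|\le r_0$ and $\|\Pi_1x\|\le\varepsilon_0\|x\|$, then $\|\Pi g(x)\|\ge\eta\|x\|$ for some $g\in\mathcal G$.
\end{itemize}
\end{Lemma}
\begin{proof}
See Appendix \ref{app:peak}.
\end{proof}

Consider a stage that starts at $x\neq0$ and, if left alone, has settling time $T\le\varepsilon_0/\|A\|$ and peak $P\le r_0$. By (a) with $j=1$, the state at the peak meets the hypothesis of (b). A suitable interruption at the peak therefore produces a state $x^+$ with
\begin{equation}\label{eq:step}
\begin{gathered}
\|\Pi x\|\le(\|A\|T)^dP,\\
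\eta P\le\|\Pi x^+\|\le\|x^+\|\le LP.
\end{gathered}
\end{equation}

\begin{Lemma}\label{lem:hom}
Let Assumption \ref{as:AB} hold, let $\lambda\in(0,1)$, and put $a=(1-\lambda)/d$. There is a static feedback $u_\lambda$, smooth away from the origin, which is a mode and satisfies \eqref{eq:BB} with $\beta=1-a$. It is continuous if $\lambda>1/\nu$. For some $C,r_1>0$, its settling time and peak satisfy
\begin{equation}\label{eq:hom}
T(x)\le C\|x\|^a,\quad P(x)\le C\|x\|^\lambda,\quad \|x\|\le r_1.
\end{equation}
In the bound on $P$, the constants $C$ and $r_1$ can be taken independent of $\lambda\in[1/2,1)$.
\end{Lemma}
\begin{proof}
See Appendix \ref{app:hom}.
\end{proof}

Suppose that stage $k$ uses $u_{\lambda_k}$, and put $\mu_0=1$ and $\mu_{k+1}=\lambda_k\mu_k$. By \eqref{eq:hom}, Assumption \ref{as:G}(a) and induction, $\|x_k\|=O(r^{\mu_k})$ uniformly over histories with $\|x_0\|\le r$. Stage $k$ then lasts $O(r^{\mu_k(1-\lambda_k)/d})$. Hence, for each fixed $N$ and as $r\to0$,
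\begin{equation}\label{eq:upper}
\begin{gathered}
\gamma_N(r)=O\big(r^{\min_{k\le N}\mu_k(1-\lambda_k)/d}\big),\\
M_N(r)=O(r^{\mu_{N+1}}).
\end{gathered}
\end{equation}

Our main result shows that no single mode does better than the modes $u_\lambda$.

\begin{Theorem}\label{th:one}
Let Assumptions \ref{as:AB} and \ref{as:G} hold.
\begin{itemize}
\item[(i)] Every single mode that is $0$-FTS is $N$-FTS for all $N$, and there is $\lambda\in[0,1]$ such that, for all $N\in\mathbb Z_+$,
\begin{equation}\label{eq:geom}
b_N\le\frac{(1-\lambda)\lambda^N}{\nu-1},\qquad q_N\le\lambda^{N+1}.
\end{equation}
\item[(ii)] For each $\lambda\in(0,1)$, the mode $u_\lambda$ gives equality in \eqref{eq:geom} for all $N$.
\item[(iii)] For $N\ge1$, the largest activation exponent of an $N$-FTS single mode is
\begin{equation}\label{eq:star}
b_N^\star=\frac{N^N}{(\nu-1)(N+1)^{N+1}}.
\end{equation}
The mode $u_{N/(N+1)}$ has $\gamma_N(r)=O(r^{b_N^\star})$.
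\end{itemize}
\end{Theorem}

\begin{proof}
(i) Write $T(x)$ and $P(x)$ for the settling time and the peak of the mode from $x$. Both tend to zero with $x$. Since $\|x_{k+1}\|\le LP(x_k)$ for small $x_k$, the mode is $N$-FTS for every $N$.

\emph{Step 1: the map from one stage to the next.} Consider the nonempty cone
\[
\mathcal C=\{x\ne0:\|\Pi x\|\ge(\eta/L)\|x\|\}.
\]
For each small $x\in\mathcal C$, fix an interruption at the peak that satisfies \eqref{eq:step}, and call the resulting state $\Phi(x)$. By \eqref{eq:step}, we have $\Phi(x)\in\mathcal C$, $\Phi(x)\to0$ as $x\to0$, and
\begin{equation}\label{eq:Phi}
\|x\|\le C\,T(x)^d\,\|\Phi(x)\|.
\end{equation}
Each iterate $\Phi^k$ is therefore defined for all sufficiently small $x\in\mathcal C$. Put $s_k(x)=-\ln\|\Phi^k(x)\|$, which tends to infinity as $x\to0$. Then \eqref{eq:Phi} becomes
\begin{equation}\label{eq:log}
s_{k+1}(x)\le s_k(x)+d\ln T(\Phi^k(x))+C.
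\end{equation}

\emph{Step 2: the choice of $\lambda$.} Define
\[
\Lambda_k=\limsup_{x\to0,\ x\in\mathcal C}\frac{s_{k+1}(x)}{s_k(x)}.
\]
By \eqref{eq:log}, $\Lambda_k\in[0,1]$. Since $s_{j+1}(x)=s_j(\Phi(x))$ and $\Phi(x)$ tends to zero within $\mathcal C$, we have $\Lambda_{k+1}\le\Lambda_k$. Let $\lambda=\lim_k\Lambda_k$. This number does not depend on $N$.

Fix $N$ and $\theta>\lambda$, and choose $k$ with $\Lambda_k<\theta$. For all small $x\in\mathcal C$ we have $s_{j+1}\le\theta s_j$ for $k\le j\le k+N$. Consequently,
\begin{equation}\label{eq:ratio}
s_{k+N}\le\theta^Ns_k,\qquad s_{k+N+1}\le\theta^{N+1}s_k.
\end{equation}

\emph{Step 3: restarting in the middle of the orbit.} Take $\Phi^k(x)$ as a new initial state, of norm $r=e^{-s_k}$. The mode has no memory, so $N$ interruptions lead from this state to $\Phi^{k+N}(x)$. Thus
\begin{equation}\label{eq:restart}
T(\Phi^{k+N}(x))\le\gamma_N(r),\quad P(\Phi^{k+N}(x))\le M_N(r).
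\end{equation}
The bound on $b_N$ is trivial if $b_N=0$. Otherwise let $0<b<b_N$, so that $\gamma_N(r)\le e^{-bs_k}$ for small $x$. From \eqref{eq:log}--\eqref{eq:restart} we obtain the delay inequality
\begin{align*}
s_{k+N+1}&\le s_{k+N}-db\,s_k+C\\
&\le(1-db\,\theta^{-N})\,s_{k+N}+C.
\end{align*}
Divide by $s_{k+N}$ and let $x\to0$. This gives
\[
\lambda\le\Lambda_{k+N}\le1-db\,\theta^{-N},
\]
that is, $db\le(1-\lambda)\theta^N$. Letting $\theta\downarrow\lambda$ and $b\uparrow b_N$ proves the first bound in \eqref{eq:geom}.

For the second bound, \eqref{eq:step}, \eqref{eq:ratio} and \eqref{eq:restart} give
\[
L\,M_N(r)\ge e^{-s_{k+N+1}}\ge r^{\theta^{N+1}}
\]
for values of $r$ that tend to zero. Hence $q_N\le\theta^{N+1}$, and we let $\theta\downarrow\lambda$.

(ii) By \eqref{eq:upper}, the mode $u_\lambda$ has $db_N\ge(1-\lambda)\lambda^N$ and $q_N\ge\lambda^{N+1}$. Let $\lambda'$ be the number that (i) provides for this mode. The case $N=0$ gives $1-\lambda\le1-\lambda'$ and $\lambda\le\lambda'$. So $\lambda'=\lambda$, and equality holds for all $N$.

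(iii) On $[0,1]$, the function $(1-\lambda)\lambda^N$ is largest at $\lambda=N/(N+1)$. Apply (i) and \eqref{eq:upper}.
\end{proof}

The optimal mode satisfies \eqref{eq:BB} with
\[
\beta=1-\frac1{(\nu-1)(N+1)},
\]
and it is continuous unless $(N,\nu)=(1,2)$. Along its runs $V=O(r^{\lambda^N})$, so an estimate of the form $\gamma=O(\alpha^{1-\beta})$, as in \cite{GP}, has exactly the exponent \eqref{eq:star}.

\begin{Remark}
Let the interruptions satisfy an ADT condition on the activation clock, with integer chatter bound $N$. Every history of length $N$ is then admissible. Conversely, once $\gamma_N(r)$ is below the average dwell time, the state arrives before a further interruption can occur. So \eqref{eq:star} is also the optimal exponent under ADT, however large the average dwell time. Counting only the longest jump-free interval, as in \cite{GP}, changes $\gamma_N$ by a factor of at most $N+1$ and leaves the exponent unchanged.
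\end{Remark}

\begin{Remark}
Assumption \ref{as:G}(b) cannot be dropped. Suppose that the only interruption is $x^+=-1.1x$, the jump used in the example of \cite{GP}. The function $V$ of Appendix \ref{app:hom} satisfies $V(-1.1x)\le CV(x)$ by homogeneity. The mode $u_\lambda$ then has $b_N\ge(1-\lambda)/d$ for every $N$.
\end{Remark}

\subsection{Multiple FTS modes}
We next allow the controller to remember what has happened, first without restriction.

\begin{Theorem}\label{th:all}
Let Assumptions \ref{as:AB} and \ref{as:G} hold. Every $N$-FTS controller satisfies
\begin{equation}\label{eq:sum}
q_N+(\nu-1)\sum_{k=0}^Nb_k\le1.
\end{equation}
Conversely, let $(p_k)_{k\in\mathbb Z_+}$ be positive and nonincreasing, with $\sum_kp_k\le1$. Then a schedule of modes $u_{\lambda_k}$ has $(\nu-1)b_N=p_N$, and equality in \eqref{eq:sum}, for all $N$. In particular, the supremum of $b_N$ over all $N$-FTS controllers is $1/((\nu-1)(N+1))$.
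\end{Theorem}

\begin{proof}
Take $r$ so small that $\gamma_N(r)\le\varepsilon_0/\|A\|$ and $M_N(r)\le r_0$. Start from a state with $\|\Pi x_0\|=\|x_0\|=r$, and interrupt stages $0,\dots,N-1$ at their peaks as in \eqref{eq:step}. If $P_k$ is the peak of stage $k$, then
\[
\|\Pi x_k\|\le(\|A\|\gamma_k(r))^dP_k,\qquad \eta P_k\le\|\Pi x_{k+1}\|,
\]
for $k\le N$ and $k<N$, respectively. Chaining these inequalities gives
\[
\eta^Nr\le M_N(r)\prod_{k=0}^N(\|A\|\gamma_k(r))^d.
\]
Take logarithms, divide by $\ln r<0$ and let $r\to0$ to obtain \eqref{eq:sum}.

For the converse, put $\mu_k=1-\sum_{j<k}p_j>0$ and $\lambda_k=\mu_{k+1}/\mu_k$. By \eqref{eq:upper}, $db_N\ge p_N$ and $q_N\ge\mu_{N+1}$ for all $N$, and \eqref{eq:sum} forces equality.

Finally, $b_k$ is nonincreasing in $k$, so \eqref{eq:sum} gives $d(N+1)b_N\le1$. This value is approached by taking $p_0=\dots=p_N$ slightly below $1/(N+1)$.
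\end{proof}

With memory, the numbers $(\nu-1)b_N$ can thus form any positive nonincreasing probability distribution. Without memory they lie below a geometric one. For a given $N\ge1$, the ratio of the two optimal exponents is $(1+1/N)^N<e$.

The effect of memory on stability is much larger. Define the stability radius $\delta_N(R)=\sup\{r:M_N(r)\le R\}$.

\begin{Corollary}\label{cor:radius}
Let Assumptions \ref{as:AB} and \ref{as:G} hold.
\begin{itemize}
\item[(i)] For every $0$-FTS single mode with $b_0>0$, there are $\theta,R_0\in(0,1)$ such that $\delta_N(R)\le R^{\theta^{-N}}$ for all $N$ and all $0<R\le R_0$.
\item[(ii)] There is a schedule of continuous feedbacks, one for each stage, which has $b_N>0$ and $\delta_N(R)\ge C^{-(N+1)}R^2$ for all $N$ and all $0<R\le R_0$. Here $C$ and $R_0>0$ do not depend on $N$.
\end{itemize}
\end{Corollary}

\begin{proof}
(i) Take $0<b<b_0$ and $\theta=1-db/2$. Then $\theta\in(0,1)$, because $db_0\le1$. By \eqref{eq:Phi}, there is $R_0<1$ such that $\Phi(x)$ is defined and
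\[
\|\Phi(x)\|\ge\|x\|^{1-db}/C\ge\|x\|^\theta
\]
for all $x\in\mathcal C$ with $\|x\|\le R_0$. Suppose that $M_N(r)\le R\le R_0$, and take $x\in\mathcal C$ of norm $r$. The states $x,\Phi(x),\dots,\Phi^N(x)$ all have norm at most $R$, so $r^{\theta^N}\le R$.

(ii) Use $\lambda_k=2^{-2^{-k-1}}\in(1/2,1)$, so that $\mu_k\ge1/2$ for all $k$. By \eqref{eq:upper}, $b_N>0$. Let $C\ge1$ and $r_1$ be the uniform constants of Lemma \ref{lem:hom}. Let $R\le\min\{1,r_1,\bar r\}$ and $r=(CL)^{-2(N+1)}R^2$. By induction on $k\le N$, every run with $\|x_0\|\le r$ has $\|x_k\|\le(CL)^kr^{\mu_k}\le R$, and the peak of stage $k$ is at most $C(CL)^kr^{\mu_{k+1}}\le R$. Thus $\delta_N(R)\ge r$.
\end{proof}

Theorem \ref{th:all} uses a new mode, with a new Lyapunov function, after every interruption. We now find what a fixed number $K$ of modes can achieve. Define
\begin{equation}\label{eq:pNK}
p(N,K)=\sup\ \min_{0\le k\le N}\ (1-\lambda_k)\prod_{j<k}\lambda_j,
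\end{equation}
where the supremum runs over all $(\lambda_0,\dots,\lambda_N)\in(0,1)^{N+1}$ with at most $K$ distinct entries.

\begin{Lemma}\label{lem:cK}
Let $c_0=0$ and $c_K=\exp(c_{K-1}-1)$. For $N\ge K\ge1$,
\[
\frac{c_K}{N+1+2K}\le p(N,K)\le\frac{c_K}{N+1-K}.
\]
Moreover, $K(1-c_K)\to2$ as $K\to\infty$.
\end{Lemma}
\begin{proof}
See Appendix \ref{app:cK}.
\end{proof}

\begin{Theorem}\label{th:K}
Let Assumptions \ref{as:AB} and \ref{as:G} hold, and let $\mathcal G$ contain all rotations of $\mathbb R^n$. The supremum of $b_N$ over all $N$-FTS $K$-mode controllers equals $p(N,K)/(\nu-1)$. For fixed $K$, its ratio to the supremum over all $N$-FTS controllers tends to $c_K$ as $N\to\infty$.
\end{Theorem}

\begin{proof}
By \eqref{eq:upper}, the supremum is at least $p(N,K)/d$. For the reverse inequality, take an $N$-FTS $K$-mode controller with $b_N>0$. Discard the modes that do not occur among $\sigma(0),\dots,\sigma(N)$.

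Fix a unit vector $w$ with $\Pi w=w$. Let $T_i(\rho)$ and $P_i(\rho)$ be the settling time and the peak of mode $i$ from $\rho w$. Stages of length zero, ended by the identity, bring the state $\rho w$ to any stage $k\le N$. Hence $T_i(\rho)\le\gamma_N(\rho)$ and $P_i(\rho)\le M_N(\rho)$. Lemma \ref{lem:peak}(a) gives
\begin{equation}\label{eq:Pi}
P_i(\rho)\ge\rho\,(\|A\|T_i(\rho))^{-d}.
\end{equation}
Since $P_i(\rho)\to0$, it follows that
\[
a_i:=\liminf_{\rho\to0}\frac{\ln T_i(\rho)}{\ln\rho}\in[b_N,1/d].
\]

Take $0<\varepsilon<db_N$ and put $\theta_i=1-da_i+\varepsilon\in(0,1)$. By \eqref{eq:Pi}, $P_i(\rho)\ge\rho^{\theta_i}>\rho$ for all small $\rho$. The trajectory of mode $i$ from $\rho w$ therefore meets the sphere of radius $\rho^{\theta_i}$. Interrupt it there with a rotation that sends the state to $\rho^{\theta_i}w$. Such a rotation exists because $n\ge2$.

Put $\lambda_k=\theta_{\sigma(k)}$ and $\mu_k=\prod_{j<k}\lambda_j$. For every small $r$, we have constructed a run with $x_k=r^{\mu_k}w$ for $k\le N$. Thus $\gamma_N(r)\ge T_{\sigma(k)}(r^{\mu_k})$. As $r^{\mu_k}$ takes all small positive values, $b_N\le\mu_ka_{\sigma(k)}$. Therefore
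\[
db_N\le\min_{k\le N}\mu_k(1-\lambda_k+\varepsilon)\le p(N,K)+\varepsilon.
\]
Let $\varepsilon\to0$. The last assertion follows from Lemma \ref{lem:cK} and Theorem \ref{th:all}.
\end{proof}

The hypothesis on $\mathcal G$ is met whenever nothing is known about the interruptions beyond smoothness and the gain bound $L$.

\subsection{Nonlinear plants}
The constant \eqref{eq:star} persists under a nonlinear drift, provided that $N$ is not too small.

\begin{Theorem}\label{th:nl}
Replace \eqref{eq:plant} by $\dot x=f(x)+Bu$, where $f$ is twice continuously differentiable and $f(0)=0$. Let Assumptions \ref{as:AB} and \ref{as:G} hold with $A=Df(0)$. If $N\ge1$ and $2^N\ge\nu-1$, then the largest activation exponent of an $N$-FTS single mode is $b_N^\star$.
\end{Theorem}

\begin{proof}
Near the origin, $\|f(x)-Ax\|\le H\|x\|^2$ for some $H$. For small $P$, the recursion in Appendix \ref{app:peak} becomes $m_j\le\|A\|Tm_{j-1}+HTP^2$. If $\|A\|T\le1/2$, induction gives
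\[
\|\Pi_j\xi(t)\|\le(\|A\|T)^jP+2HTP^2.
\]
For small $T$ and $P$, the state at the peak still meets the hypothesis of Lemma \ref{lem:peak}(b). So $\Phi$ is defined as before, and \eqref{eq:Phi} is replaced by
\[
\|x\|\le C\max\{T(x)^d\|\Phi(x)\|,\ T(x)\|\Phi(x)\|^2\}.
\]
In particular $\|x\|\le C\|\Phi(x)\|$ for small $x$, so Step 2 of the proof of Theorem \ref{th:one} is unchanged. Step 3 now yields
\[
s_{k+N+1}\le\max\Big\{s_{k+N}-db\,s_k,\ \frac{s_{k+N}-b\,s_k}2\Big\}+C.
\]
Hence $\lambda\le\max\{1-db\,\theta^{-N},(1-b\,\theta^{-N})/2\}$, and in the limit
\[
b_N\le\max\{\lambda^N(1-\lambda)/d,\ \lambda^N(1-2\lambda)\}.
\]
The first term is at most $b_N^\star$. The second is at most $2^{-N}d\,b_N^\star\le b_N^\star$.

For attainment, use $u_\lambda$ with $\lambda=N/(N+1)\ge1/2$. In the notation of Appendix \ref{app:hom}, the remainder $f(x)-Ax$ is $O(V^{2\lambda})$, and $\|V^{-W}\|\le V^{-1}$ for $V\le1$. By \eqref{eq:Vdot}, the remainder adds $O(V^{2\lambda})=o(V^{1-a})$ to $\dot V$. Thus \eqref{eq:BB} holds near the origin with a smaller $c$, and \eqref{eq:hom} and \eqref{eq:upper} follow as before.
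\end{proof}

\section{Example}\label{sec:ex}
Consider the double integrator $\dot y=v$, $\dot v=u$, with the single jump map $g(y,v)=(-v,y)$. The jump preserves the norm, $\nu=2$, and both assumptions hold.

Under the time-optimal feedback for $|u|\le1$, the solution from $(r,0)$ settles in time $2\sqrt r$, and $b_0=1/2$. Halfway it is at $(r/2,-\sqrt r)$, and a jump there turns a position error $r$ into a position error $\sqrt r$. Theorem \ref{th:one} shows that every $0$-FTS single mode with $b_0\ge1/2$ suffers a comparable loss. Indeed, \eqref{eq:geom} with $N=0$ forces $\lambda\le1/2$, and hence $b_N\le2^{-N-1}$ for all $N\ge1$.

Table \ref{tab} compares this bound with the exact values in Theorems \ref{th:one} and \ref{th:all}. A mode that performs best after many jumps must be slow when none occurs: the optimal mode for $N$ jumps has $b_0=1/(N+1)$.

\begin{table}[h]
\centering
\caption{Activation exponent $b_N$ for the double integrator}\label{tab}
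\begin{tabular}{c|ccc}
$N$ & Single mode with & Best single & Supremum with\\
 & $b_0\ge1/2$ (at most) & mode & memory\\ \hline
1 & $0.250$ & $0.250$ & $0.500$\\
2 & $0.125$ & $0.148$ & $0.333$\\
5 & $0.0156$ & $0.0670$ & $0.167$\\
10 & $4.88\cdot10^{-4}$ & $0.0350$ & $0.0909$\\
20 & $4.77\cdot10^{-7}$ & $0.0179$ & $0.0476$
\end{tabular}
\end{table}

\section{Conclusions and Future Work}\label{sec:con}
For controllable linear plants with $\nu\ge2$ and transversal interruptions of bounded gain, we found the best exponent of the activation time in FTS conditions of the type given in \cite{GP}. Homogeneous feedback is optimal among all single modes, and unlimited memory improves the exponent by the factor $(1+1/N)^N$. When all rotations are possible interruptions, the numbers $c_K$ give the fraction of the unrestricted optimum that $K$ count-scheduled modes reach for large $N$.

Two questions remain open. Theorem \ref{th:K} does not cover a supervisor that uses the whole history to choose among $K$ modes, for which we only have the bound of Theorem \ref{th:all}. We also do not know the best single-mode exponent in general when Assumption \ref{as:G}(b) fails.

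\appendices
\section{Proof of Lemma \ref{lem:peak}}\label{app:peak}
\begin{proof}
(a) For $j\ge1$ we have $\Pi_jB=0$. Since $A\mathcal R_{j-1}\subset\mathcal R_j$, we also have $\Pi_jA=\Pi_jA\Pi_{j-1}$. Therefore
\[
\Pi_j\xi(t)=-\int_t^T\Pi_jA\,\Pi_{j-1}\xi(s)\,ds.
\]
The numbers $m_j=\max_t\|\Pi_j\xi(t)\|$ thus satisfy $m_0=P$ and $m_j\le\|A\|Tm_{j-1}$.

(b) By Assumption \ref{as:G}(b), the open sets $\{v:\Pi Dg(0)v\ne0\}$, $g\in\mathcal G$, cover the unit sphere of $\operatorname{im}B$. Choose a finite subcover, given by $g^1,\dots,g^l$. The continuous function $\psi(v)=\max_i\|\Pi Dg^i(0)v\|$ is at least $3\eta$ on that sphere, for some $\eta\in(0,1]$. By compactness, there is $\varepsilon_0\in(0,1]$ such that $\psi(v)\ge2\eta$ for all unit vectors with $\|\Pi_1v\|\le\varepsilon_0$. Finally, choose $r_0\le\bar r$ such that $\|g^i(x)-Dg^i(0)x\|\le\eta\|x\|$ for all $i$ and $\|x\|\le r_0$. The claim follows from the triangle inequality.
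\end{proof}

\section{Proof of Lemma \ref{lem:hom}}\label{app:hom}
\begin{proof}
We follow \cite{Kor,PEP}, and give the details because we need the whole range $0<\lambda<1$. By Brunovsk\'y's theorem \cite{Bru}, an invertible change of state $z=Sx$ and a feedback $u=E_1x+E_2v$ bring the plant to the form $\dot z=A_0z+B_0v$. This form consists of decoupled chains $\dot z_1=v_i$, $\dot z_{l+1}=z_l$, each of length at most $\nu$.

Give the $l$-th coordinate of each chain the weight $\lambda+(l-1)a\in[\lambda,1]$, and let $W$ be the diagonal matrix of the weights. For $\rho>0$,
\begin{equation}\label{eq:dil}
\rho^{-W}A_0\rho^W=\rho^{-a}A_0,\qquad \rho^{-W}B_0=\rho^{-\lambda}B_0.
\end{equation}

Let $X$ be block diagonal, with entries $X_{lk}=(-1)^{l+k}\omega^{(l+k)^2}$ on each chain. With $D=\operatorname{diag}(\omega^{2l^2})$, the entries of $D^{-1}XD^{-1}$ are $(-1)^{l+k}\omega^{-(l-k)^2}$. So, as $\omega\to\infty$,
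\[
D^{-1}XD^{-1}\to I,\quad D^{-1}(WX+XW)D^{-1}\to2W.
\]
For $l,k\ge2$, the $(l,k)$ entry of $A_0X+XA_0^\top$ is $-2(-1)^{l+k}\omega^{(l+k-1)^2}$. The same scaling, with $l-1/2$ in place of $l$, makes this principal submatrix tend to $-2I$.

Fix $\omega$ so large that $X$ and $WX+XW$ are positive definite and the submatrix is negative definite. One value of $\omega$ serves all $\lambda\in[1/2,1)$, since the convergence is uniform in the weights and $2W\succeq I$ in that range. By a Schur complement, $A_0X+XA_0^\top-2\kappa B_0B_0^\top\prec0$ for large $\kappa$. With $Q=X^{-1}$ and $A_c=A_0-\kappa B_0B_0^\top Q$, we obtain
\[
QW+WQ\succ0,\qquad QA_c+A_c^\top Q\prec0.
\]

For $z\ne0$, the function $\rho\mapsto(\rho^{-W}z)^\top Q(\rho^{-W}z)$ has a negative derivative and decreases from $\infty$ to $0$. Let $V(z)$ be the value of $\rho$ at which it equals $1$, and let $V(0)=0$. By the implicit function theorem, $V$ is smooth away from the origin. The vector $\zeta=V^{-W}z$ lies on the ellipsoid $\zeta^\top Q\zeta=1$. Hence there are $\underline c,\bar c>0$, depending only on $Q$, such that
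\begin{equation}\label{eq:sand}
\underline c\,\min\{V,V^\lambda\}\le\|z\|\le\bar c\,\max\{V,V^\lambda\}.
\end{equation}
Differentiating $\zeta^\top Q\zeta=1$ along a curve $z(t)\neq0$ gives
\begin{equation}\label{eq:Vdot}
\dot V=V\,\frac{2\zeta^\top QV^{-W}\dot z}{\zeta^\top(QW+WQ)\zeta}.
\end{equation}

Define $u_\lambda$ by $v=-\kappa V^{\lambda-a}B_0^\top Q\zeta$ for $z\ne0$, and $v=0$ at the origin. By \eqref{eq:dil}, $V^{-W}\dot z=V^{-a}A_c\zeta$. Then \eqref{eq:Vdot} gives $\dot V\le-cV^{1-a}$ for some $c>0$. So $V$ decreases from its initial value $V_0$ and vanishes within the time $V_0^a/(ca)$.

If $\|z(0)\|<\underline c$, then \eqref{eq:sand} gives $V_0\le\|z(0)\|/\underline c<1$ and $\|z(t)\|\le\bar c\,V_0^\lambda$. This proves \eqref{eq:hom} and the stated uniformity. The input is integrable, because up to the settling time
\[
\int V^{\lambda-a}\,dt\le\frac1c\int V^{\lambda-1}(-\dot V)\,dt=\frac{V_0^\lambda}{c\lambda}.
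\]
Finally, $v$ is continuous at the origin when $\lambda>a$, which is equivalent to $\lambda>1/\nu$.
\end{proof}

\section{Proof of Lemma \ref{lem:cK}}\label{app:cK}
\begin{proof}
By induction, $0\le c_K<1$. We first show that
\begin{equation}\label{eq:var}
c_K=\max_{1=y_0\ge y_1\ge\dots\ge y_K>0}\ \sum_{i=1}^Ky_i\ln\frac{y_{i-1}}{y_i}.
\end{equation}
For fixed $y_1$, scaling and induction show that the largest value of the sum is $y_1(c_{K-1}-\ln y_1)$. This is maximal at $y_1=\exp(c_{K-1}-1)$, where it equals $c_K$. In particular, the maximizer has $0<\ln(y_{i-1}/y_i)\le1$ for all $i$, and $c_K$ is nondecreasing in $K$.

\emph{Upper bound.} Take an admissible sequence in \eqref{eq:pNK}. Let $\mu_k=\prod_{j<k}\lambda_j$ and $p=\min_k\mu_k(1-\lambda_k)$. Let $\ell_1<\dots<\ell_J=N$, with $J\le K$, be the last indices at which its distinct values occur. Put $\ell_0=-1$, $y_0=1$, and $y_i=\mu_{\ell_i}$ for $i\ge1$.

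If $\ell_{i-1}<k<\ell_i$, then $\lambda_k=\lambda_{\ell_j}$ for some $j\ge i$. Hence
\[
-\ln\lambda_k\ge1-\lambda_{\ell_j}\ge p/y_j\ge p/y_i.
\]
Summing over these $k$ gives $y_i\ln(y_{i-1}/y_i)\ge p(\ell_i-\ell_{i-1}-1)$. Summing over $i$ and using \eqref{eq:var}, we obtain $c_K\ge c_J\ge p(N+1-K)$.

\emph{Lower bound.} Let $(y_i)$ be the maximizer in \eqref{eq:var}. Put $\Delta_i=\ln(y_{i-1}/y_i)\in(0,1]$ and $p=c_K/(N+1+2K)$. Build a sequence from $K$ consecutive blocks. If $y_i>p$, block $i$ consists of $n_i=\lfloor(y_i/p-1)\Delta_i\rfloor$ copies of $1-p/y_i$. Otherwise it is empty and $n_i=0$.

For $y_i>p$ we have $-\ln(1-p/y_i)\le1/(y_i/p-1)$. So the product of the entries of block $i$ is at least $y_i/y_{i-1}$. It follows that $\mu_k\ge y_i$, and hence $\mu_k(1-\lambda_k)\ge p$, throughout block $i$. The total length is
\[
\sum_in_i\ge\sum_i\Big(\frac{y_i\Delta_i}p-\Delta_i-1\Big)\ge\frac{c_K}p-2K=N+1.
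\]
The first $N+1$ entries show that $p(N,K)\ge p$.

\emph{Asymptotics.} The numbers $\epsilon_K=1-c_K$ satisfy $\epsilon_K=1-e^{-\epsilon_{K-1}}$, so they decrease to zero. Hence $1/\epsilon_K-1/\epsilon_{K-1}\to1/2$, which gives $K\epsilon_K\to2$.
\end{proof}

\end{document}
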